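\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\opA}{\mathcal{A}}
\newcommand{\opB}{\mathcal{B}}
\newcommand{\opC}{\mathcal{C}}
\newcommand{\opG}{\mathcal{G}}
\newcommand{\opJ}{\mathcal{J}}
\newcommand{\opK}{\mathcal{K}}
\newcommand{\opM}{\mathcal{M}}
\newcommand{\opP}{\mathcal{P}}
\newcommand{\opQ}{\mathcal{Q}}
\newcommand{\opS}{\mathcal{S}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\em Proof}: }{\hfill$\blacksquare$\par\medskip}

\title{\bf \Large Stable Partial Differential Equations on an Interval\\ with No Coercive Quadratic Lyapunov Function}
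\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance guarantees for adaptive controllers of partial differential equations (PDEs) depend on whether a Lyapunov inequality has a coercive solution. The standard examples in which it has none are abstract operators. In this paper, we show that the same obstruction occurs for PDEs. We construct a real scalar parabolic equation of order $22$ whose coefficients are $C^\infty$ on a closed interval and whose leading coefficient vanishes only at the end points. Its semigroup on $L^2$ is analytic and exponentially stable, but it has no coercive quadratic Lyapunov function, and no bounded feedback can create one. In particular, a sectorial differential operator with smooth coefficients need not have a bounded $H^\infty$ calculus on $L^2$. We also show that coercivity can fail for a strictly hyperbolic $2\times2$ system of first order with one log-Lipschitz coefficient.
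\end{abstract}

\section{Introduction}
An exponentially stable semigroup on a Hilbert space always has a quadratic Lyapunov function, but the usual one may fail to be coercive \cite{cur95,paz72}. Paranjape, Natarajan and Ghosh \cite{png21} studied what this means for adaptive control of PDEs with state space $L^2([0,L],\R^n)$. Their analysis has two cases. If the stabilized generator admits a coercive Lyapunov operator, fast adaptation makes the observation error uniformly small. If it admits none, they either impose a Kalman--Yakubovich--Popov (KYP) condition or obtain a weaker conclusion. They give no plant which belongs to the second case, and it is natural to ask whether any PDE does.

A coercive Lyapunov operator exists exactly when the semigroup is similar to a contraction semigroup; see \cite{mir23,meh26} for recent accounts. Packel \cite{pac69}, following Foguel \cite{fog64}, found a bounded semigroup without this property by coupling two shifts along a lacunary set. Chernoff \cite{che76} obtained exponentially stable examples. For analytic semigroups, the property is equivalent to boundedness of the $H^\infty$ calculus \cite{lem98}, and the known counterexamples are built from conditional bases or infinite matrices \cite{mcy90,bai91}. In the other direction, uniformly parabolic boundary value problems with smooth coefficients do have a bounded calculus \cite{see71,den04}. Mironchenko and Schwenninger \cite[Remark 3]{mir23} accordingly describe the analytic counterexamples as pathological, in that they do not come from PDEs.

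\subsection{Contribution}
Our main result, Theorem~\ref{thm:par}, gives a scalar equation
$$
w_t=a_{22}(x)\,\partial_x^{22}w+\dots+a_1(x)\,\partial_xw+a_0(x)\,w,\qquad 0<x<L,
$$
with real coefficients in $C^\infty([0,L])$, which generates an exponentially stable analytic semigroup and has no coercive Lyapunov operator. The coefficient $a_{22}$ is positive inside the interval and vanishes at its ends. No boundary conditions are needed, so the obstruction lies in the differential expression itself. We know of no earlier sectorial differential operator on $L^2$ with smooth coefficients and without a bounded $H^\infty$ calculus.

The proof has two main ingredients. The first is a heat equation on the line which drives a family of slowly relaxing states. This model loses coercivity over long times. The second is a modulation which reproduces the model at high frequency inside one scalar equation with very small coefficients. Long times for the model can then be turned into short times for the equation.

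Theorem~\ref{thm:hyp} is a complement at low order. It realizes Packel's mechanism in a $2\times2$ transport system with constant speeds and a log-Lipschitz coupling coefficient. The same system with a Lipschitz coefficient always has a coercive Lyapunov operator.

Sections~\ref{sec:prelim} and \ref{sec:pf} contain the background and the precise question. We build the model in Sec.~\ref{sec:model} and the two PDEs in Sec.~\ref{sec:pde}. We return to adaptive control in Sec.~\ref{sec:adapt}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Spaces and notation}
Hilbert spaces are separable and complex. A real Lyapunov operator extends to the complexification, so our non-existence results also hold over $\R$. We write $D=-\ii\,\partial_y$. A bounded self-adjoint operator $\opP$ is {\em coercive} if $\opP\geq cI$ for some $c>0$.

Throughout, $\theta\in(\pi/2,\pi)$ is fixed and $\Sigma=\{s\neq0:|\arg s|\leq\theta\}$. We have
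\begin{equation}\label{eq:sector}
|s\alpha+\beta|\geq\cos(\theta/2)\,(|s|\alpha+\beta),\qquad s\in\Sigma,\quad\alpha,\beta\geq0.
\end{equation}
Hence $s(s+H)^{-1}$ and $H(s+H)^{-1}$ have norm at most $1/\cos(\theta/2)$ for every self-adjoint $H\geq0$. Constants denoted by $C$ depend only on $\theta$ and on functions which are fixed once and for all. Constants denoted by $C_k$ may also depend on an index $k$.

\subsection{Coercive energies}
\begin{defn}\label{def:energy}
An operator $\opA$ has a {\em coercive energy} if there are a coercive $\opP$ and $\omega\in\R$ such that
$\re\langle\opA w,\opP w\rangle\leq\omega\|w\|^2$ for all $w\in\dom(\opA)$.
\end{defn}

The following known result is used only to draw consequences from the construction.

\begin{thm}[\cite{mci86,lem98}; see also \cite{haa06}, Ch.~7]\label{thm:known}
Let $\opA$ generate an exponentially stable analytic semigroup on a Hilbert space. The following are equivalent: (i) $\re\langle\opA w,\opP w\rangle\leq0$ on $\dom(\opA)$ for some coercive $\opP$; (ii) $-\opA$ has a bounded $H^\infty$ calculus on some sector; (iii) $-\opA$ has bounded imaginary powers.
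\end{thm}

We will exclude coercive energies by passing to a high-frequency limit.

\begin{lem}[Transfer]\label{lem:transfer}
Let $\opA$ and $\opM$ be densely defined operators on Hilbert spaces $Z$ and $X$. Let $\iota_k:X\to Z$ be uniformly bounded linear maps, $\Lambda_k\to+\infty$ and $\Omega_k\in\R$. Suppose that, for each $z$ in a subset of $\dom(\opM)$ which is dense in the graph norm, there are $w_k\in\dom(\opA)$ with
$$
\|\iota_kz\|\to\|z\|,\qquad w_k-\iota_kz\to0,\qquad
\Lambda_k^{-1}(\opA-\ii\Omega_k)w_k-\iota_k\opM z\to0 .
$$
If $\opA$ has a coercive energy, then $\re\langle\opM z,\opP_\infty z\rangle\leq0$ on $\dom(\opM)$ for some coercive $\opP_\infty$.
\end{lem}
\begin{pf}
Take $\opP$ and $\omega$ from Definition~\ref{def:energy}. A subsequence of $\iota_k^*\opP\iota_k$ converges weakly to an operator $\opP_\infty$, which is coercive by the first condition. The other two conditions give
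$$
\re\langle\opM z,\iota_k^*\opP\iota_kz\rangle
=\Lambda_k^{-1}\re\langle\opA w_k,\opP w_k\rangle+o(1)\leq o(1).
$$
We pass to the limit and use density.
\end{pf}

\section{Problem Formulation}\label{sec:pf}
The plants in \cite{png21} have the form
\begin{equation}\label{eq:plant}
\dot w=\opA w+\opB u+\alpha f(w),\qquad y=\opC w,
\end{equation}
on $Z=L^2([0,L],\R^n)$, where $\opB$ and $\opC$ are bounded and $\alpha$ is unknown. The designer selects a bounded gain $\opK$ for which $\opA_m=\opA-\opB\opK$ is exponentially stable. The adaptive law uses a bounded $\opP\geq0$ satisfying
\begin{equation}\label{eq:lyap}
2\re\langle\opA_mw,\opP w\rangle\leq-\langle w,\opQ w\rangle,\qquad w\in\dom(\opA_m),
\end{equation}
with $\opQ$ positive and boundedly invertible. We ask whether $\opK$, $\opQ$ and $\opP$ can always be chosen so that $\opP$ is coercive when $\opA$ is a differential operator. A standard argument shows that the answer depends on $\opA$ alone.

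\begin{lem}\label{lem:equiv}
Let $\opA_m$ generate an exponentially stable semigroup. Then \eqref{eq:lyap} has a coercive solution for some $\opQ$ if and only if $\opA$ has a coercive energy.
\end{lem}
\begin{pf}
A bounded perturbation changes only the constant $\omega$ in Definition~\ref{def:energy}, which proves necessity. Conversely, let $\opP_0$ and $\omega\geq0$ define a coercive energy for $\opA_m$. Let $\opP_1=\int_0^\infty e^{t\opA_m^*}e^{t\opA_m}dt$. Then $\opP_0+(2\omega+1)\opP_1$ is coercive and solves \eqref{eq:lyap} with $\opQ=I$.
\end{pf}

\section{Model Design}\label{sec:model}
\subsection{A heat equation with slowly relaxing states}
Fix a smooth $\phi>0$ on $\R$ with $\phi(y)=e^y$ for $y\leq0$ and $\phi(y)=y^{3/2}$ for $y\geq1$. Put
$$
W=\phi''/\phi,\qquad H_0=-\partial_y^2+W .
$$
Then $W=1$ for $y\leq0$, $W=3/(4y^2)$ for $y\geq1$, and $H_0\phi=0$. Also $H_0\geq0$, because $\langle H_0u,u\rangle=\int\phi^2|(u/\phi)'|^2$.

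For an integer $j\geq1$, let $\ell_j$ be the largest power of $2$ which divides $j$. The intervals $[j,j+\ell_j)$ are those of a binary indexed tree \cite{fen94}. Note that consecutive indices with $\ell_j=\ell$ are $2\ell$ apart.

Fix a real $e_0\in C_c^\infty(1,3/2)$ with $\|e_0\|=1$. The functions $e_j(y)=2^{-j/2}e_0(2^{-j}y)$ are orthonormal. Let $\lambda>0$ be a smooth function which is constant for $y\leq0$, tends to $0$ at $+\infty$, and equals
$$
\lambda_j=4^{-j-\ell_j}
$$
on the support of $e_j$, for each $j\geq1$. The model is the operator on $L^2(\R;\C^2)$, with domain $H^2(\R;\C^2)$, given by
\begin{equation}\label{eq:model}
\opM(u,v)=(-H_0u,\;gu-\lambda v),\qquad g=\frac1\phi\sum_{j\geq1}\ell_j^{-1/2}e_j .
\end{equation}

\begin{lem}\label{lem:nocoer}
There is no coercive $\opP$ such that $\re\langle\opM z,\opP z\rangle\leq0$ for all $z\in\dom(\opM)$.
\end{lem}
\begin{pf}
Let $\varphi$ be smooth, equal to $1$ on $(-\infty,3/2]$ and to $0$ on $[2,\infty)$. For $i\geq1$, put $\varphi_i=\varphi(2^{-i}\cdot)$ and
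$$
f_i=\Big(\phi\varphi_i,\;\sum_{j:\,j+\ell_j\leq i}\ell_j^{-1/2}\lambda_j^{-1}e_j\Big).
$$
Since $g\phi\varphi_i=\sum_{j\leq i}\ell_j^{-1/2}e_j$, we have
$$
z_i:=\opM f_i=(u_i,v_i),\qquad u_i=2\phi'\varphi_i'+\phi\varphi_i'',\qquad
v_i=\sum_{j:\,j\leq i<j+\ell_j}\ell_j^{-1/2}e_j .
$$
We claim that
\begin{equation}\label{eq:three}
\|f_i\|\leq C4^i,\qquad\|z_i\|\leq C,\qquad\|\opM z_i\|\leq C4^{-i}.
\end{equation}
For the first components, these bounds follow by scaling. The second component of $f_i$ has squared norm at most $\sum_\ell\ell^{-1}\sum_{m\leq i}16^m\leq C16^i$, where $\ell$ runs over the powers of $2$. Each value of $\ell_j$ occurs at most once in $v_i$, so $\|v_i\|^2\leq2$. Finally, $gu_i=0$ because the supports are disjoint, and $\lambda\leq4^{-i}$ on the support of $v_i$. This proves \eqref{eq:three}.

Suppose that $\opP$ exists, with $cI\leq\opP\leq I$. The Hermitian form
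$$
d(z,z')=-\langle\opM z,\opP z'\rangle-\langle\opP z,\opM z'\rangle
$$
is non-negative, so it obeys the Cauchy--Schwarz inequality. By \eqref{eq:three}, $d(z_j,z_j)\leq C4^{-j}$ and $d(f_i,f_i)\leq C4^i$. For $i\leq j$ it follows that
$$
|\langle\opP z_j,z_i\rangle|=|d(z_j,f_i)+\langle\opM z_j,\opP f_i\rangle|\leq C2^{i-j}.
$$
Hence $c\|z_1+\dots+z_{N-1}\|^2\leq CN$.

Now let $N$ be a power of $2$. Then $j+\ell_j\leq N$ for all $j<N$, and therefore
$$
\Big\|\sum_{i<N}v_i\Big\|^2=\Big\|\sum_{j<N}\ell_j^{1/2}e_j\Big\|^2=\sum_{j<N}\ell_j=\frac N2\log_2N .
$$
This is a contradiction for large $N$.
\end{pf}

\subsection{Resolvent bounds}
All the intervals $[j,j+\ell_j)$ contribute to the divergence above. The resolvent at $|s|=4^{-n}$, in contrast, is governed by those intervals which come close to $n$. There are boundedly many of each length, and this leads to a uniform estimate.

\begin{lem}\label{lem:hardy}
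For all $\sigma>0$ and $u\in H^2(\R)$,
$$
\Big\|\frac{\sigma}{\sigma+\lambda}\,gu\Big\|\leq C\big(\|H_0u\|+\sigma\|u\|\big).
$$
\end{lem}
\begin{pf}
We may assume that $u\in C_c^\infty(\R)$ and $\|H_0u\|+\sigma\|u\|=1$. The function $F=u/\phi$ satisfies $(\phi^2F')'=-\phi H_0u$. Integrating from $-\infty$, we obtain
$$
y^{1/2}|F'(y)|\leq Cy^{-5/2}+\frac1y\int_1^y|H_0u|,\qquad y\geq1 .
$$
Hardy's inequality gives $\int_1^\infty y|F'|^2dy\leq C$. For $j\geq1$, let $m_j$ be the maximum of $|F|$ on $[2^j,2^{j+1}]$, and let $\delta_j$ be the integral of $|F'|$ over this interval. Then
$$
\sum_j\delta_j^2\leq C,\qquad m_j\leq\delta_j+4^{-j}\|u\|_{L^2(2^j,2^{j+1})},\qquad m_j\leq\delta_j+m_{j+1}.
$$
It suffices to bound $\sum_j\rho_jm_j^2$, where $\rho_j=\ell_j^{-1}\sigma^2/(\sigma+\lambda_j)^2\leq1$.

Let $n\geq1$ be the least integer with $4^{-n}\leq\sigma$. The first two inequalities above give $\sum_{j\geq n}m_j^2\leq C$. If there are indices $j<n$, then $\sigma<4^{1-n}$, and so
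$$
\rho_j\leq16\,\ell_j^{-1}\min\{1,16^{\,j+\ell_j-n}\}.
$$
We sum first over the indices with $\ell_j=\ell$, which are $2\ell$ apart, and then over $\ell$. For $r\geq1$, this yields
\begin{equation}\label{eq:tail}
\sum_{j\leq n-r}\rho_j\leq C\sum_{\ell=1,2,4,\dots}\ell^{-1}\min\{1,16^{\,\ell-r}\}\leq\frac Cr .
\end{equation}

Put $b_0=m_n$, $b_i=\delta_{n-i}$ for $1\leq i<n$, and $b_i=0$ for $i\geq n$. Then $m_{n-i}\leq b_0+\dots+b_i$. We group the indices according to $r\leq n-j<2r$, and apply \eqref{eq:tail} and the discrete Hardy inequality:
$$
\sum_{j<n}\rho_jm_j^2\leq C\sum_{r=1,2,4,\dots}\frac1r\Big(\sum_{i<2r}b_i\Big)^2
\leq C\sum_{N\geq1}\Big(\frac1N\sum_{i<N}b_i\Big)^2\leq C\sum_ib_i^2\leq C .
$$
\end{pf}

Next, we approximate $\opM$ by invertible reaction--diffusion operators whose coefficients are constant near $-\infty$ and near $+\infty$. For $k\geq1$, choose a smooth $\tau_k:\R\to[0,1]$ which vanishes near $+\infty$, and which equals $1$ on $(-\infty,k]$ and wherever $\max\{W,\lambda\}>1/k$. Put
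$$
W_k=\tau_kW+2/k,\qquad\mu_k=\tau_k\lambda+2/k .
$$
Both $W_k-W$ and $\mu_k-\lambda$ take values in $[1/k,2/k]$. Choose $\nu_k\in(0,1/k]$ with $\nu_k|\mu_k''|\leq\mu_k^2$, and define
\begin{equation}\label{eq:Mk}
\opM_k=\begin{bmatrix}-H_1&0\\ \tau_kg&-H_2\end{bmatrix},\qquad
H_1=-\partial_y^2+W_k,\qquad H_2=-\nu_k\partial_y^2+\mu_k .
\end{equation}
Clearly $\opM_kz\to\opM z$ for all $z\in C_c^\infty(\R;\C^2)$.

\begin{lem}\label{lem:Mk}
The resolvent set of $\opM_k$ contains $\Sigma\cup\{0\}$, and $\|s(s-\opM_k)^{-1}\|\leq C$ on $\Sigma$, uniformly in $k$.
\end{lem}
\begin{pf}
The operators $H_1$ and $H_2$ are self-adjoint and bounded below by $1/k$. Thus only the off-diagonal entry of the resolvent has to be estimated. We have
$$
\|H_0u\|\leq\|H_1u\|+(2/k)\|u\|\leq3\|H_1u\| .
$$
Integration by parts gives
$$
\re\langle H_2v,\mu_kv\rangle\geq\|\mu_kv\|^2-\frac{\nu_k}2\int\mu_k''|v|^2\geq\frac12\|\mu_kv\|^2,
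$$
so that $\|\lambda v\|\leq\|\mu_kv\|\leq2\|H_2v\|$. With $\sigma=|s|$,
$$
\|s(s+H_2)^{-1}\tau_kg(s+H_1)^{-1}\|\leq
\|(\sigma+\lambda)(\bar s+H_2)^{-1}\|\;\Big\|\frac\sigma{\sigma+\lambda}\,g(s+H_1)^{-1}\Big\| .
$$
Both factors are at most $C$, by \eqref{eq:sector} and Lemma~\ref{lem:hardy}.
\end{pf}

\subsection{Modulation into a scalar equation}
Fix $k$. We assign a carrier frequency to each component of $\opM_k$. To obtain real coefficients, we use two copies of $\opM_k$ with opposite carriers. Write
$$
\opM_k\oplus\opM_k=-dD^2+V(y),\qquad d=\diag(d_1,\dots,d_4)=\diag(1,\nu_k,1,\nu_k).
$$
For large $\xi$, the carriers are
$$
\xi_1=\xi,\qquad\xi_2=\xi+\log\xi,\qquad\xi_3=-\xi_1,\qquad\xi_4=-\xi_2 .
$$
Define the polynomials
$$
\pi_j(\zeta)=\prod_{l\neq j}\frac{\zeta-\xi_l}{\xi_j-\xi_l},\qquad
J_j(\zeta)=\Big(\frac\zeta{\xi_j}\Big)^4\pi_j(\zeta)^2,\qquad
p(\zeta)=\sum_{j=1}^4d_j(\zeta-\xi_j)^2J_j(\zeta)^2 .
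$$
For a scalar function $w$, let $\opJ w=\big(e^{-\ii\xi_jy}J_j(D)w\big)_{j=1}^4$. On $H^{22}(\R)$, put
\begin{equation}\label{eq:S}
\opS_{k,\xi}=\opJ^*(\opM_k\oplus\opM_k)\opJ
=-p(D)+\sum_{j,l}J_j(D)\,e^{\ii(\xi_j-\xi_l)y}V_{jl}(y)\,J_l(D).
\end{equation}

This is a scalar differential operator of order $22$. The coefficient of $\partial_y^{22}$ is a positive constant, and there is no term of order zero. The coefficients are real, because complex conjugation exchanges the two copies of $\opM_k$. They are locally constant outside a compact set which does not depend on $\xi$, because the off-diagonal entries of $V$ have compact support.

\begin{lem}\label{lem:mod}
Let $\iota_\xi(z_1,z_2)=e^{\ii\xi_1y}z_1+e^{\ii\xi_2y}z_2$. For fixed $k$, the following hold as $\xi\to\infty$.
\begin{itemize}
\item[(i)] The coefficients of $\opS_{k,\xi}$ and each of their derivatives tend to $0$ uniformly.
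\item[(ii)] For $z\in C_c^\infty(\R;\C^2)$, we have $\|\iota_\xi z\|\to\|z\|$ and $\|\opS_{k,\xi}\iota_\xi z-\iota_\xi\opM_kz\|\to0$.
\item[(iii)] For all large $\xi$, the resolvent set of $\opS_{k,\xi}$ contains $\Sigma$, and $\|s(s-\opS_{k,\xi})^{-1}\|\leq C$ on $\Sigma$ with $C$ independent of $k$.
\end{itemize}
\end{lem}
\begin{pf}
Bounds and limits for polynomials are meant coefficient by coefficient. The denominator $\Delta_j$ of $\pi_j$ has modulus comparable to $\xi^2\log\xi$.

(i) We have $\pi_j=O(\xi)$, so $J_j=O(\xi^{-2})$ and $p=O(\xi^{-2})$. If $V_{jl}\not\equiv0$, then $|\xi_j-\xi_l|\leq\log\xi$. Derivatives of the exponentials in \eqref{eq:S} therefore cost only powers of $\log\xi$.

(ii) As polynomials in $t$, $\pi_m(\xi_m+t)\to1$. For $j\neq m$,
$$
\pi_j(\xi_m+t)=\frac{\Delta_m}{\Delta_j}\,\frac t{\xi_m-\xi_j}\prod_{l\neq j,m}\Big(1+\frac t{\xi_m-\xi_l}\Big)
=O\big(|\xi_m-\xi_j|^{-1}\big).
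$$
It follows that
\begin{equation}\label{eq:polylim}
J_j(\xi_m+t)\to\delta_{jm},\qquad p(\xi_m+t)\to d_mt^2 .
\end{equation}
Moreover, $J_j(\zeta+t)$ stays bounded when $\zeta$ is within $\log\xi$ of a carrier. Indeed, one factor in the numerator of $\pi_j(\zeta+t)$ is then $O(\log\xi)$, and the other two are $O(\xi)$.

The $(j,l)$ term of \eqref{eq:S} maps $e^{\ii\xi_my}z_m$ to
$$
e^{\ii\zeta y}J_j(\zeta+D)\,V_{jl}\,J_l(\xi_m+D)z_m,\qquad\zeta=\xi_m+\xi_j-\xi_l .
$$
In $L^2$, this is $o(1)$ if $l\neq m$, and it is $e^{\ii\xi_jy}V_{jm}z_m+o(1)$ if $l=m$. Together with the limit for $p$, this proves the second assertion. The first follows from the Riemann--Lebesgue lemma.

(iii) Let $R$ be a large number, to be fixed in terms of $k$. Let $E$ be the Fourier projection onto $[-R,R]$, and let $\Pi$ be the Fourier projection onto $\bigcup_j[\xi_j-R,\xi_j+R]$. Put $Uw=(Ee^{-\ii\xi_jy}w)_{j=1}^4$. For large $\xi$ the four windows are disjoint, so $U^*U=\Pi$ and $UU^*=E$. By \eqref{eq:polylim}, we may also assume that
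\begin{equation}\label{eq:windows}
\|\opJ\Pi-U\|\leq1/R,\qquad\|Up(D)-dD^2U\|\leq1/R .
\end{equation}
The constants below do not depend on $R$, $\xi$ or $s$.

Let $s\in\Sigma$, $w\in H^{22}(\R)$ and $f=(s-\opS_{k,\xi})w$. Put
$$
z=Uw,\qquad w_1=(I-\Pi)w,\qquad a=\|p(D)^{1/2}w_1\| .
$$
Outside the windows, $p\geq\nu_kR^2\sum_jJ_j^2$. Hence
\begin{equation}\label{eq:Jw}
\|\opJ w_1\|\leq C_ka/R,\qquad\|\opJ w-z\|\leq C_k(\|z\|+a)/R .
\end{equation}

We first estimate $w_1$. Pairing the equation with $w_1$ gives
$$
s\|w_1\|^2+a^2=\langle f,w_1\rangle+\langle V\opJ w,\opJ w_1\rangle .
$$
By \eqref{eq:sector}, \eqref{eq:Jw} and Young's inequality, for large $R$,
\begin{equation}\label{eq:high}
|s|^{1/2}\|w_1\|+a\leq C|s|^{-1/2}\|f\|+C_k\|z\|/R .
\end{equation}

We next estimate $z$. Applying $U$ to the equation and using \eqref{eq:windows} and \eqref{eq:Jw}, we get
$$
(s+dD^2-V)z=Uf-(I-E)Vz+r,\qquad\|r\|\leq C_k(\|z\|+a)/R .
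$$
Let $G=(s+dD^2-V)^{-1}$. Lemma~\ref{lem:Mk} gives $\|G\|\leq C/|s|$ and $\|G\|\leq C_k$, and hence also $\|G\|\leq C_k|s|^{-1/2}$. Since $GdD^2=I-G(s-V)$ has norm at most $C_k$, we have $\|G(I-E)\|\leq C_k/R^2$. Therefore
$$
\|z\|\leq\|G\|\big(\|f\|+C_ka/R\big)+C_k\|z\|/R .
$$
We insert \eqref{eq:high} and absorb the terms containing $\|z\|$. For large $R$,
$$
\|z\|\leq2\|G\|\big(1+C_kR^{-1}|s|^{-1/2}\big)\|f\| .
$$
The three bounds on $\|G\|$ now give
$$
|s|\,\|z\|\leq(C+C_k/R)\|f\|,\qquad|s|^{1/2}\|z\|\leq C_k\|f\| .
$$
By the second of these and \eqref{eq:high}, $|s|\,\|w_1\|\leq(C+C_k/R)\|f\|$.

Fixing $R$ large enough, we conclude that $|s|\,\|w\|\leq C\|f\|$ for all $s\in\Sigma$. The resolvent set of $\opS_{k,\xi}$ contains all large positive numbers, since $\opS_{k,\xi}$ is a lower order perturbation of $-p(D)$. The estimate and the connectedness of $\Sigma$ show that it contains $\Sigma$.
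\end{pf}

\section{Equations without a Coercive Energy}\label{sec:pde}
\subsection{Case 1: a scalar parabolic equation with smooth coefficients}
The bound in Lemma~\ref{lem:mod}(iii) is unchanged when the operator is multiplied by a positive constant. By Lemma~\ref{lem:mod}(i), that constant can be large while the coefficients remain small. We place these accelerated operators side by side and join them with a partition of unity.

\begin{thm}\label{thm:par}
Let $L>0$ and $\theta\in(\pi/2,\pi)$. There are real functions $a_0,\dots,a_{22}\in C^\infty([0,L])$, with $a_{22}>0$ on $(0,L)$ and $a_{22}(0)=a_{22}(L)=0$, such that the operator
$$
\opA w=\sum_{m=0}^{22}a_mw^{(m)},\qquad\dom(\opA)=\{w\in L^2(0,L):\opA w\in L^2(0,L)\},
$$
with derivatives taken as distributions on $(0,L)$, has the following properties.
\begin{itemize}
\item[(i)] $C_c^\infty(0,L)$ is a core for $\opA$.
\item[(ii)] $\|(s-\opA)^{-1}\|\leq C/(1+|s|)$ on $\Sigma\cup\{0\}$. In particular, $\opA$ generates an exponentially stable analytic semigroup.
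\item[(iii)] $\opA$ has no coercive energy. In particular, $-\opA$ has neither a bounded $H^\infty$ calculus nor bounded imaginary powers.
\end{itemize}
\end{thm}
\begin{pf}
{\em Step 1: the blocks.} Let $I_k=(2^{-k}L,2^{1-k}L)$ for $k\geq1$. Choose $c_k\in C^\infty(\R)$ which is positive on $I_k$ and zero elsewhere. The variable $y=\int dx/c_k$ maps $I_k$ onto $\R$. We identify $L^2(I_k,dx)$ with $L^2(\R,dy)$ through the unitary map $w\mapsto c_k^{1/2}w$. It turns $\partial_y$ into $c_k\partial_x+c_k'/2$, and it sends functions which are smooth on $\overline{I_k}$ into $\bigcap_mH^m(\R)$.

The coefficients of $\opS_{k,\xi}$ are constant near $y=\pm\infty$, and there is no term of order zero. In the variable $x$, this operator therefore has $C^\infty(\R)$ coefficients supported in $\overline{I_k}$. By Lemma~\ref{lem:mod}(i), they tend to zero in every $C^r$ norm as $\xi\to\infty$.

Fix a sequence $z^1,z^2,\dots$ in $C_c^\infty(\R;\C^2)$ which is dense in $H^2$. For each $k$, choose $\xi$ so large that $\opS_k=\opS_{k,\xi}$ and $\iota_k=\iota_\xi$ satisfy three requirements. First, Lemma~\ref{lem:mod}(iii) applies. Second, the coefficients of $k\opS_k$ in the variable $x$ have $C^k$ norm at most $2^{-k}$. Third,
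\begin{equation}\label{eq:approx}
\big|\,\|\iota_kz^j\|-\|z^j\|\,\big|+\|\opS_k\iota_kz^j-\iota_k\opM_kz^j\|\leq1/k,\qquad j\leq k .
\end{equation}
By \eqref{eq:Mk}, $k\opS_k=-h_k+n_k$, where $h_k=k\opJ^*\diag(H_1,H_2,H_1,H_2)\opJ$ is symmetric and non-negative, and the coefficients of $n_k$ have compact support in $I_k$.

\smallskip
{\em Step 2: the operator.} Fix smooth real functions with $\chi^2+\psi^2=1$, such that $\chi=1$ on $[-1,1]$ and $\psi=1$ outside $(-2,2)$. For large $Y_k$, define on $I_k$
$$
\chi_k=\chi(y/Y_k),\qquad\psi_k=\psi(y/Y_k),\qquad O_k=\{Y_k-1<|y|<2Y_k+1\}.
$$
We require that $z^1,\dots,z^k$, the coefficients of $n_k$, and the derivatives of the coefficients of $h_k$ in the variable $y$ be supported in $\{|y|<Y_k-1\}$.

The commutators of $h_k$ with $\chi_k$ and $\psi_k$ have order at most $21$. Their coefficients are bounded by $C_k/Y_k$ and supported in $Y_k\leq|y|\leq2Y_k$. We apply the interior elliptic estimate for $h_k$ on unit intervals and sum. For $Y_k$ large enough, this gives
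\begin{equation}\label{eq:comm}
\|[h_k,\chi_k]w\|+\|[h_k,\psi_k]w\|\leq\eta\big(\|h_kw\|_{L^2(O_k)}+\|w\|_{L^2(O_k)}\big)
\end{equation}
for all $w\in H^{22}_{\rm loc}$. Here $\eta>0$ is a number which depends only on the constants $C$ and is specified in Step 4.

Choose $b\geq0$ in $C^\infty([0,L])$ which is positive at every junction $2^{-k}L$, $k\geq1$, and which vanishes near $L$ and on each set $\{|y|\leq2Y_k+1\}\subset I_k$. A sum of sufficiently small and narrow bumps has these properties. Define
\begin{equation}\label{eq:A}
\opA=-I+\sum_{k\geq1}k\opS_k+\partial_x^{11}\,b\,\partial_x^{11}.
\end{equation}
The coefficients converge in $C^\infty([0,L])$. They are real, and $a_{22}$ is positive exactly on $(0,L)$.

\smallskip
{\em Step 3: proof of (i).} Let $w\in\dom(\opA)$. By ellipticity, $w\in H^{22}_{\rm loc}(0,L)$. Let $\vartheta_k$ equal $0$ to the left of $I_k$, equal $\chi_k$ on the part $y\leq0$ of $I_k$, and equal $1$ elsewhere. On $O_k$ we have $\opA=-I-h_k$, so \eqref{eq:comm} gives
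$$
\|[\opA,\vartheta_k]w\|\leq\eta\big(\|\opA w\|_{L^2(I_k)}+2\|w\|_{L^2(I_k)}\big)\to0 .
$$
Thus $\vartheta_kw\to w$ in the graph norm. Near $x=L$, where $\opA=-I-h_1$, the same argument applies to the cut-off $\chi(y/Y)$ on the part $y\geq0$ of $I_1$, with $Y\to\infty$. Mollification completes the proof of (i).

\smallskip
{\em Step 4: proof of (ii).} Let $H\geq0$ be the Friedrichs extension of $\sum_kh_k-\partial_x^{11}b\,\partial_x^{11}$ from $C_c^\infty(0,L)$. Let $\Psi$ equal $\psi_k$ on $I_k$ and $1$ at the junctions. Then $\Psi$ is smooth on $(0,L)$ and $\Psi^2+\sum_k\chi_k^2=1$. For $s\in\Sigma\cup\{0\}$, put
$$
R_0=(s+1+H)^{-1},\qquad R_k=(s+1-k\opS_k)^{-1},\qquad
\mathcal R=\Psi R_0\Psi+\sum_{k\geq1}\chi_kR_k\chi_k .
$$
By \eqref{eq:sector} and Lemma~\ref{lem:mod}(iii), these operators have norm at most $C/(1+|s|)$. Also $\|HR_0\|\leq C$ and $\|k\opS_kR_k\|\leq C$.

Since $n_k\Psi=0$, $[n_k,\chi_k]=0$, and $b$ vanishes near the support of $\chi_k$, we have
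$$
(s-\opA)\mathcal Rf=f+\sum_k[h_k,\psi_k]R_0\Psi f+\sum_k[h_k,\chi_k]R_k\chi_kf
$$
as distributions on $(0,L)$. The sets $O_k$ are disjoint, and on $O_k$ the expressions $H$, $-k\opS_k$ and $h_k$ coincide. By \eqref{eq:comm}, the two sums have total norm at most $C\eta\|f\|$. We take $\eta=1/(2C)$. A Neumann series then gives a right inverse of $s-\opA$ with norm at most $2\|\mathcal R\|$.

The same argument, with $\opS_k^*$ in place of $\opS_k$, applies to the formal adjoint $\opA^\dagger$ on its maximal domain. Hence $\bar s-\opA^\dagger$ is onto. By (i), the kernel of $s-\opA$ is orthogonal to the range of $\bar s-\opA^\dagger$, so it is trivial. This proves (ii).

\smallskip
{\em Step 5: proof of (iii).} For $k\geq j$, the function $w_k=\iota_kz^j$ belongs to $C_c^\infty(I_k)$, and $\opA w_k=(k\opS_k-I)w_k$. By \eqref{eq:approx} and the convergence $\opM_kz^j\to\opM z^j$,
$$
k^{-1}\opA w_k-\iota_k\opM z^j\to0 .
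$$
Since $\|\iota_k\|\leq\sqrt2$, Lemma~\ref{lem:transfer} applies with $\Lambda_k=k$ and $\Omega_k=0$. A coercive energy for $\opA$ would contradict Lemma~\ref{lem:nocoer}. The last assertion follows from Theorem~\ref{thm:known}.
\end{pf}

\begin{remark}
Uniformly parabolic equations with smooth coefficients and Lopatinskii--Shapiro boundary conditions have a coercive energy, by \cite{see71,den04} and Theorem~\ref{thm:known}. Theorem~\ref{thm:par} shows that this can fail when parabolicity degenerates only at the end points, even if the sectorial resolvent estimate is retained.
\end{remark}

\subsection{Case 2: a hyperbolic system of first order}
We now consider
\begin{equation}\label{eq:hyp}
\opA(v,u)=(v'+2\kappa(x)u',\,-u'),\qquad
\dom(\opA)=\{(v,u)\in H^1(0,L)^2:v(L)=u(0)=0\}.
\end{equation}
If $\kappa$ is real and Lipschitz, the substitution $\tilde v=v+\kappa u$ gives
\begin{equation}\label{eq:diag}
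\tilde v_t=\tilde v_x-\kappa'u,\qquad u_t=-u_x .
\end{equation}
Integration by parts then shows that $\|\tilde v\|^2+(1+\kappa(L)^2)\|u\|^2$ is a coercive energy.

For a bounded function $q$, let $\opG_q(v,u)=(v'+qu,-u')$ on $L^2(0,\infty)^2$, with $u(0)=0$. Fix $\beta\geq0$ in $C_c^\infty(0,1)$ with $\int\beta=1$, and put $q^k=\sum_{j=1}^k\beta(\cdot-4^j)$ for $1\leq k\leq\infty$. The next lemma is a smoothed form of the Foguel--Packel example \cite{fog64,pac69}.

\begin{lem}\label{lem:packel}
(i) Let $q=\sum_{j\in\mathbb Z}q_j$ be bounded, where $q_j$ is supported in $[4^j,2\cdot4^j]$ and $\|q_j\|_{L^1}\leq3$. Then $\|e^{t\opG_q}\|\leq10$ for all $t\geq0$. (ii) For $q=q^\infty$, the semigroup is not contractive in any equivalent Hilbert norm.
\end{lem}
\begin{pf}
(i) The diagonal entries of the semigroup are shifts. The off-diagonal entry is $\int q(r)X_r\,dr$, where $(X_ru)(x)=u(2r-t-x)$ for $r-t<x<r$ and is zero otherwise, and $u$ is extended by zero. Each $X_r$ is a contraction acting within $L^2(r-t,r)$, and $X_r=0$ if $2r\leq t$. Thus the terms with $4^{j+1}\leq t$ vanish. The terms with $4^j\geq2t$ act on the disjoint intervals $(4^j/2,2\cdot4^j)$, so their sum has norm at most $3$. At most two terms remain.

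(ii) Let $z(t)$ be the solution with $z(0)=(0,\beta)$. By the formula above, its first component at each time $t_j=2\cdot4^j$, $j\geq1$, is
$$
v_*(x)=\int\beta(r)\beta(2r-x)\,dr .
$$
This function is non-zero and supported in $[0,2]$. Hence $z(t_j)$ converges weakly to $z_*=(v_*,0)\neq0$, and $e^{2\opG_q}z_*=0$.

Suppose that the semigroup is contractive in an equivalent Hilbert norm $|\cdot|$. The quadratic form $|z|^2-|e^{2\opG_q}z|^2$ is then non-negative, and so it is weakly lower semicontinuous. It tends to $0$ along $z(t_j)$, because $|z(t)|$ converges. It is positive at $z_*$, which is a contradiction.
\end{pf}

\begin{thm}\label{thm:hyp}
There is a real $\kappa\in C([0,L])\cap C^\infty((0,L])$, with $|\kappa(x+h)-\kappa(x)|\leq Ch\log(1/h)$ for $0<h\leq1/e$, such that \eqref{eq:hyp} generates a $C_0$ semigroup which vanishes for $t\geq2L$, and $\opA$ has no coercive energy.
\end{thm}
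\begin{pf}
Let $\Lambda_k=4^{k^2}$ and $\Omega_k=e^{\Lambda_k}$. For a large $k_0$, put
$$
\kappa=\sum_{k\geq k_0}\kappa_k,\qquad\kappa_k(x)=-\frac{\Lambda_k}{\Omega_k}\sin(2\Omega_kx)\,q^k(\Lambda_kx).
$$
The terms are supported in disjoint subintervals of $(0,L)$ which accumulate only at $0$. The modulus of continuity follows from
$$
|\kappa_k(x+h)-\kappa_k(x)|\leq C\Lambda_k\min\{h,e^{-\Lambda_k}\}\leq Ch\log(1/h).
$$

The bumps of $\kappa'$ lie in distinct intervals $[4^j,2\cdot4^j]$. Each has $L^1$ norm at most $2+\|\beta'\|_{L^1}\Lambda_k/\Omega_k\leq3$. Let $\opA_N$ be the operator \eqref{eq:hyp} for the $N$th partial sum of $\kappa$. By \eqref{eq:diag}, extension by zero, and Lemma~\ref{lem:packel}(i), the semigroups $e^{t\opA_N}$ are uniformly bounded. They vanish for $t\geq2L$. Moreover, $\opA_Nw\to\opA w$ on the common domain. The operator $I-\opA$ has a bounded inverse, as one sees by solving first for $u$ and then for $v$. By the Trotter--Kato theorem, $\opA$ generates the strong limit of these semigroups.

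We apply Lemma~\ref{lem:transfer} with $\opM=\opG_{q^\infty}$. Rescale unitarily to the variable $y=\Lambda_kx$, and write $\varpi=\Omega_k/\Lambda_k$ and $\iota_k(v,u)=(e^{\ii\varpi y}v,e^{-\ii\varpi y}u)$, restricted to $(0,\Lambda_kL)$. Let $v\in C_c^\infty([0,\infty))$ and $u\in C_c^\infty(0,\infty)$. For large $k$, we have $\kappa=-\varpi^{-1}\sin(2\varpi y)q^\infty$ on the support of $u$. Put
$$
w_k=\iota_k(v,u)+\frac{\ii}{4\varpi}\big(e^{-3\ii\varpi y}q^\infty u,\;0\big).
$$
Differentiating, we find that the terms of order one with frequency $-3\varpi$ cancel, and
$$
\Lambda_k^{-1}(\opA-\ii\Omega_k)w_k=\iota_k(v'+q^\infty u,\,-u')+O(1/\varpi).
$$
A coercive energy for $\opA$ would therefore contradict Lemma~\ref{lem:packel}(ii).
\end{pf}

\section{Consequences for Adaptive Control}\label{sec:adapt}
When \eqref{eq:lyap} has no coercive solution, a small bound on the output error is recovered in \cite[Sec.~5.2]{png21} from a KYP condition. That condition requires, in particular, bounded operators $\opP\geq0$ and $\mathcal E$ with
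\begin{equation}\label{eq:kyp}
\re\langle\opA_mw,\opP w\rangle\leq0\quad\text{on }\dom(\opA_m),\qquad\mathcal E\opP=\opC .
\end{equation}
For our parabolic equation, this alternative is also unavailable for a generic output.

\begin{prop}\label{prop:adapt}
Let $\opA$ in \eqref{eq:plant} be the operator of Theorem~\ref{thm:par} or of Theorem~\ref{thm:hyp}. Fix bounded $\opB$ and $\opK$ such that $\opA_m$ is exponentially stable, for example $\opK=0$. Then \eqref{eq:lyap} has no coercive solution for any $\opQ$. For the operator of Theorem~\ref{thm:par}, the outputs $\opC$ for which \eqref{eq:kyp} is solvable form a meagre subset of the dual of $Z$.
\end{prop}
\begin{pf}
The first assertion follows from Lemma~\ref{lem:equiv}. For the second, let $T=(I+\opA_m)(I-\opA_m)^{-1}$. If \eqref{eq:kyp} holds, then $T$ is a contraction for the seminorm $\|\opP^{1/2}\cdot\|$. By von Neumann's inequality, $\|\opC q(T)\|\leq\|\mathcal E\|\,\|\opP\|$ for every polynomial $q$ bounded by $1$ on the unit disc.

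If this held for a non-meagre set of outputs, the Banach--Steinhaus theorem would show that $T$ is polynomially bounded. Polynomials are dense in the disc algebra, so $-\opA_m$ would have a bounded $H^\infty$ calculus on every sector wider than a half-plane. Since $\opA_m$ generates an exponentially stable analytic semigroup, Theorem~\ref{thm:known} would give a coercive energy for $\opA_m$, and hence for $\opA$. This contradicts Theorem~\ref{thm:par}.
\end{pf}

\begin{remark}
Proposition~\ref{prop:adapt} concerns the hypotheses under which error bounds are derived. It gives no lower bound on the actual observation error.
\end{remark}

\section{Conclusion}
We showed that the non-coercive case in the adaptive control of PDEs is not empty. It contains a scalar parabolic equation with smooth real coefficients, degenerate only at the end points, whose semigroup is analytic. It also contains a strictly hyperbolic $2\times2$ system with a log-Lipschitz coefficient. In both examples the obstruction survives every bounded feedback. The order $22$ comes from our interpolation polynomials, and we have not determined the least possible order. Our construction uses flat functions, and it leaves open whether an example with real-analytic coefficients exists.

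\end{document}
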